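# The optimal efficiency of reusing Cholesky factorizations in analytic parametric optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many gradient evaluations a deterministic algorithm needs to compute the minimizer of a strongly convex function, uniformly within $\varepsilon$ over $d$ parameters, when at most $h$ Hessians may be evaluated. The gradient is assumed jointly analytic in the variables and the parameters. Let $D=\ln(1/\varepsilon)$, and let the evaluations carry worst-case errors of order $\varepsilon^K$, where $K$ exceeds a constant. For fixed $d$, fixed conditioning and analyticity bounds, small $\varepsilon$ and dimension $n\ge D^{d+1}$, the answer is of order $D^{d+1}$ if $h=0$, and of order $D^d(1+\ln_+(D^d/h)/\ln K)$ if $h\ge1$. Thus, with exact evaluations, one factorized Hessian saves a factor $D$, and all further Hessians save only a constant factor. With exact gradients and no Hessians, the order is $D^d+\min\{n,D^{d+1}\}$ in every dimension.

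**Keywords:** parametric optimization, Newton's method, Cholesky factorization, efficiency, lower bound.

## 1 Introduction

This paper concerns families of unconstrained problems
$$\min_{x\in R^n} f(x,t),\qquad t\in T=[-1,1]^d,\tag{1.1}$$
where $f$ is strongly convex in $x$ and $F=\nabla_xf$ is analytic in $(x,t)$. The minimizer $x^*(t)$ is wanted within $\varepsilon=e^{-D}$ for every $t\in T$. Regularization paths and numerical continuation (see ref. [3]) are typical examples.

Deng and Wang [2] and Deng, Zhang and Zhong [1] asked how much is gained in theory by keeping a Cholesky factorization as a preconditioner for later Newton equations. In ref. [1] the Hessian-vector products are replaced by difference quotients. For a single minimization, the ratio of the resulting efficiency estimate to that of Newton's method is shown to grow at least like $\ln n/\ln2$. Problem (1.1) produces many related Newton equations, and it leads to two sharper questions:

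(1) How much work can one factorization save, and how much is saved by renewing it?

(2) Is a factorization needed at all? A method might do equally well by recycling the gradient information collected at other parameter values, as in refs. [6, 7].

Several upper bounds are known. Liu and Grigas [4] analyze second-order path methods whose cost is a power of $1/\varepsilon$. For $d=1$ and an analytic path, Dong, Grigas and Gupta [5] obtain $O(D^2\ln D)$ gradient evaluations by a stochastic method, without assuming that $F$ is analytic. Expanding the path at one point with one factorization is the idea of the asymptotic numerical method [8] and of infinite GMRES [9], both of which use higher derivatives of the equations. Mackens [10] computes derivatives of the path by finite differences. The lower bounds known to us, for gradients alone [14, 15] or for gradients and occasional Hessians [16, 17], concern a single problem.

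We answer both questions for deterministic algorithms, up to factors depending only on $d$ and the conditioning and analyticity bounds. Suppose that the evaluations have worst-case errors of order $\varepsilon^K$, where $K_0\le K\le\infty$ and $K_0$ is a constant. Let $N$ be the least number of gradient evaluations that suffices when $h$ Hessians are allowed. For small $\varepsilon$ and $n\ge D^{d+1}$, we prove
$$N\asymp D^{d+1}\quad(h=0),\qquad N\asymp D^d\Big(1+\frac{\ln_+(D^d/h)}{\ln K}\Big)\quad(h\ge1),\tag{1.2}$$
where $\ln_+=\max\{\ln,0\}$. The upper bounds hold for every $n$.

Take $d=1$ and $n\ge D^2$. Without a Hessian, no deterministic recycling improves on the order $D^2$ of solving $O(D)$ problems separately. With one Hessian and exact evaluations, the whole path costs $O(D)$ gradients, which is the order that a gradient method needs for a single point. With one Hessian and $K$ fixed, the order is exactly $D\ln D$.

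The algorithm combines the expansion idea above with the block decomposition of on-line multiplication [11, 12]. It also exchanges precision for evaluations, in the spirit of approximate bilinear algorithms [13]: the current polynomial is perturbed slightly so that old gradient values remain valid. The lower bound uses a resisting oracle in the sense of ref. [14]. Its main ingredient is a determinant that measures the uncertainty about the whole map $x^*$, and whose decrease at a gradient evaluation is controlled by the parameter of that evaluation.

Section 2 sets up an algorithm model, which is analyzed in Section 3 and made concrete in Section 4. Section 5 proves the lower bounds. Section 6 compares the efficiencies, and Section 7 concludes.

## 2 An algorithm model

Fix $d\ge1$, $\kappa>1$, $\rho>0$ and $M\ge2+2\rho$. All positive constants $c,C,\dots$, including those in $O(\cdot)$ and $\asymp$, depend only on these four numbers. We write $\|\cdot\|$ for the Euclidean and operator norms, $|t|=\max_i|t_i|$, and $[s^j]u$ for the coefficient of $s^j$ in $u$.

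**Assumption 1.** For all $x\in R^n$ and $t\in T$, we have $\kappa^{-1}I\preceq\nabla_x^2f(x,t)\preceq\kappa I$ and $\|x^*(t)\|\le1$.

**Assumption 2.** $F$ extends holomorphically, with $\|F\|\le M$, to all complex $(x,t)$ such that $x$ is at distance less than $\rho$ from the real unit ball and each $t_i$ is at distance less than $\rho$ from $[-1,1]$.

**Definition 2.1.** Let $\varepsilon=e^{-D}$ and $\eta=\varepsilon^K$, with $\eta=0$ if $K=\infty$. A *gradient call* at $(x,t)\in R^n\times T$ returns a vector within $\eta(1+\|x\|)$ of $F(x,t)$. A *Hessian call* returns a symmetric matrix within $\eta$ of $\nabla_x^2f(x,t)$. All other computation is exact and free.

An algorithm *succeeds* if it returns a function $\hat x$ with $\sup_T\|\hat x-x^*\|\le\varepsilon$, for every $f$ satisfying Assumptions 1 and 2 and all admissible answers. We denote by $N(D,K,h,n)$ the least $N$ such that some deterministic algorithm succeeds with at most $N$ gradient calls and $h$ Hessian calls.

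We first change the parameter. For $\tau\in T$, Cauchy's estimates show that
$$x\mapsto x-F_x(x^*(\tau),\tau)^{-1}F(x,t)$$
is a contraction of a complex ball about $x^*(\tau)$ whenever $|t-\tau|<\rho_1$, where $\rho_1\le\rho$ is a constant. The fixed points are holomorphic in $t$ and agree on overlaps by the identity theorem. Hence $x^*$ is holomorphic and bounded by $C$ on $\Omega^d$, where $\Omega$ is the $\rho_1$-neighborhood of $[-1,1]$.

Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry it maps an interval $[-\vartheta,\vartheta]$, $\vartheta<1$, onto $[-1,1]$. **From here to the end of Section 4, each $t_i$ is replaced by $\psi(t_i)$.** Thus $F$ and $x^*$ are holomorphic and bounded for $|t|<1$, while calls are made, and accuracy is required, on $[-\vartheta,\vartheta]^d$. Fix $\alpha\in(0,\vartheta)$ with $\vartheta+2\alpha<1$, and put
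$$Z_p=\{\alpha i/p:\ i=1,\dots,p\}.$$

The basic routine receives vectors $v_0,v_1,\dots$ one at a time. For a given map $\Phi$ and block length $m$, it approximates Taylor coefficients of $\Phi(V_k(s),s)$, where $V_k(s)=\sum_{j<km}v_js^j$.

**Algorithm ON$(\Phi,m,\bar k,a)$**

Step 0. Set $\nu=(\bar k+2)m$, $\delta=e^{-10a/m}$ and $s_i=i\delta/\nu$ for $0\le i<\nu$. Let $I_l$ denote polynomial interpolation at the first $l$ nodes, with $I_l=0$ for $l\le0$.

Step $k$ $(k=1,\dots,\bar k)$. As soon as $V_k$ is known, form
$$W_k(s)=\sum_{j<km}v_j\,(s^j-I_{j-m}s^j).\tag{2.1}$$
Evaluate $\Phi(W_k(s_i),s_i)$ at the nodes with $(k-2)m\le i<(k+2)m$, and keep the stored values for smaller $i$. Interpolate these $(k+2)m$ values, and return the coefficients of order less than $(k+1)m$. □

Next let $\tau\in[0,\alpha]^d$, let $\tilde x$ approximate $x^*(\tau)$, and let $B$ be the answer to a Hessian call at $(\tilde x,\tau)$. For a direction $\theta\in[0,1]^d$, define the preconditioned map
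$$G(y,s)=\lambda^{-1}B^{-1}F(\tilde x+\lambda y,\ \tau+\lambda^2s\theta),\tag{2.2}$$
where $\lambda$ is a small constant. We solve $G(y(s),s)=0$ one coefficient at a time. With $Y_j=\sum_{i<j}y_is^i$, this requires the residual coefficients
$$r_j=[s^j]\,G(Y_j(s),s),\qquad j\ge1.$$

Fix an integer $R\ge2$. Let $j_l=R^l\lfloor j/R^l\rfloor$, and let $\bar l$ be the largest $l$ with $j_l>0$. Then
$$r_j=[s^j]G(Y_{j_{\bar l}},s)+\sum_{l<\bar l}[s^{\,j-j_{l+1}}]\Big(G_y(Y_{R^{l+1}},s)\,\frac{Y_{j_l}-Y_{j_{l+1}}}{s^{\,j_{l+1}}}\Big).\tag{2.3}$$
To see this, telescope $G(Y_j,s)$ along $j=j_0\ge\dots\ge j_{\bar l}$ and linearize each difference at $Y_{j_{l+1}}$. We have $j-j_{l+1}<R^{l+1}\le j_{l+1}$ for $l<\bar l$. So the quadratic terms have order greater than $j$, and only the first $R^{l+1}$ coefficients of $G_y$ matter.

**Algorithm CT$(\tau,\tilde x,q,R,a)$**

Step 1. CF step: obtain $B$ and compute its Cholesky factorization.

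Step 2. Taylor steps: for each $\theta\in\{1\}\times Z_q^{d-1}$, set $y_0=0$ and $y_j=-\tilde r_j$ for $1\le j<q$. Here $\tilde r_j$ is the value of (2.3) computed by copies of Algorithm ON. There is one copy for each $m=R^l$ and each multiple $u\ge0$ of $Rm$ with $u+m<q$. It receives $v_i=y_{u+i}$, its $\bar k$ is the largest $k<R$ with $u+km<q$, and
$$\Phi(v,s)=G(v,s)\ \text{ if }u=0,\qquad \Phi(v,s)=G_y(Y_{Rm}(s),s)\,v\ \text{ if }u>0.\tag{2.4}$$
The second map is evaluated by a difference quotient of $G$.

Step 3. Recovery: take $\tilde x$ as the constant Taylor term of $x^*$ at $\tau$. For $j\ge1$, take $\lambda^{1-2j}y_j$ as the value at $\theta$ of the homogeneous term of degree $j$, and find its coefficients by interpolation in $\theta$. □

Term $l$ of (2.3) vanishes if $j_l=j_{l+1}$. Otherwise it is returned by Step $k=(j_l-j_{l+1})/m$ of the copy with $m=R^l$ and $u=j_{l+1}$. That step uses only $y_0,\dots,y_{j-1}$, so the recursion is well defined.

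## 3 An efficiency analysis on the algorithm model

**Lemma 3.1.** Let $\mathcal I$ be tensor-product Hermite interpolation on $Z_p^d$, with multiplicity $q$ in each variable.

(1) $\|x^*-\mathcal Ix^*\|\le Ce^{-cpq}$ on $[-\vartheta,\vartheta]^d$.

(2) Errors of size at most $\epsilon_0$ in the Taylor coefficients used as data change the interpolant by at most $e^{Cpq}\epsilon_0$ on $|t|\le1$. The same bound holds for its coefficients, and in fewer than $d$ variables.

**Proof.** Put $\omega(t)=\prod_{\tau\in Z_p}(t-\tau)^q$. In one variable, Hermite's formula is
$$\mathcal Iu(t)=\frac1{2\pi i}\oint\frac{\omega(\zeta)-\omega(t)}{(\zeta-t)\,\omega(\zeta)}\,u(\zeta)\,d\zeta,$$
and in several variables the kernels are multiplied.

For (1), integrate over circles of a fixed radius $\vartheta'\in(\vartheta+2\alpha,1)$. On them,
$$|\omega(t)/\omega(\zeta)|\le\big((\vartheta+\alpha)/(\vartheta'-\alpha)\big)^{pq}.$$
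Comparison with Cauchy's formula gives the claim.

For (2), integrate over circles of radius $\alpha/(3p)$ about the nodes, with $u$ replaced near each node by the Taylor polynomial of the errors. On the $i$-th circle,
$$|\omega(\zeta)|^{1/q}\ge\big(\alpha/(3p)\big)^p(i-1)!\,(p-i)!\ge c^p.$$
Also $|\omega(\zeta)-\omega(t)|\le pq\,2^{pq}|\zeta-t|$. This bounds the interpolant, and Cauchy's estimate bounds its coefficients. □

**Lemma 3.2.** Let $\Phi$ be holomorphic near $\{\|v\|\le3,\ |s|\le1\}$ and bounded by 4 on this set. Suppose that $\sum\|v_j\|\le1$, $1\le\bar k<R$ and $\bar km\le a$, and that $\Phi$ is evaluated with error at most $\eta'=e^{-23Ra}$. Then Step $k$ of Algorithm ON uses at most $4m$ evaluations. It returns the coefficients of order less than $(k+1)m$ of $\Phi(V_k(s),s)$ within $e^{-2a}$.

**Proof.** By (2.1), $W_k-W_{k-1}$ vanishes at the first $(k-2)m$ nodes. So the stored values are valid for $W_k$, and the count follows.

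Note that $\delta\le1/2$, $\nu\le3a$ and $\nu\le(R+1)m$. Let $\|\cdot\|_1$ be the sum of the norms of the coefficients of a polynomial. We use Newton's form
$$I_lu=\sum_{i<l}u[s_0,\dots,s_i]\,\pi_i,\qquad \pi_i=\prod_{i'<i}(s-s_{i'}),\qquad\|\pi_i\|_1\le2^i.$$
There are three sources of error.

(a) *Replacing $V_k$ by $W_k$.* The divided difference of order $i$ of $s^j$ is at most $\binom ji\delta^{j-i}$. Hence $\|I_{j-m}s^j\|_1\le3^j\delta^m$, and $\|W_k-V_k\|_1\le3^\nu\delta^m\le1$. Since $\|\Phi_v\|\le4$ for $\|v\|\le2$, each coefficient changes by at most $4\cdot3^\nu\delta^m$.

(b) *Interpolation.* Let $u(s)=\Phi(W_k(s),s)$ and $l=(k+2)m$. On $|s|=\delta$, Cauchy's formula over the unit circle gives
$$\|u-I_lu\|=|\pi_l(s)|\,\|u[s_0,\dots,s_{l-1},s]\|\le(2\delta)^l\cdot4\cdot2^{l+1}.$$
So the coefficients of order less than $l-m$ have error at most $8\cdot4^\nu\delta^m$.

(c) *Inexact values.* They change the divided difference of order $i$ by at most $\eta'(2\nu/\delta)^i/i!$. Therefore they change each coefficient by at most $\eta'e^{4\nu}\delta^{-\nu}$.

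The total error is at most $12\cdot4^{3a}e^{-10a}+\eta'e^{12a+10(R+1)a}\le e^{-2a}$. □

**Theorem 3.3.** There are constants $\lambda$ and $C_1$ with the following property. Let $q,R\ge2$, $a\ge C_1q$, $\eta\le e^{-C_1Ra}$ and $\|\tilde x-x^*(\tau)\|\le e^{-a}$. Then Algorithm CT finds all Taylor coefficients of $x^*$ at $\tau$ of total degree less than $q$ within $e^{Cq-a}$. It uses one Hessian call and at most $8q^d\lceil\ln q/\ln R\rceil$ gradient calls.

**Proof.** Fix $\theta$, and put
$$U(y,s)=y-G(y,s),\qquad y^*(s)=\lambda^{-1}\big(x^*(\tau+\lambda^2s\theta)-\tilde x\big).$$
By Taylor's formula and Cauchy's estimates, both are $O(\lambda+e^{-a}/\lambda)$ for $\|y\|\le4$, $|s|\le4$. Choose $\lambda$ small, with $\alpha+4\lambda^2\le\vartheta$, and then $C_1$ large, so that both are at most $1/4$. Then $\|U_y\|\le1/4$ for $\|y\|\le3$, and the coefficients of $y^*$ satisfy $\sum\|y_j^*\|\le1/3$. Moreover, $y^*=U(y^*,s)$, and
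$$y_0^*=O(e^{-a}),\qquad U_y(y_0^*,0)=I-B^{-1}F_x(x^*(\tau),\tau)=O(e^{-a}).$$

Let $\Delta_j=\sum_{i<j}\|y_i-y_i^*\|$, and suppose inductively that $\Delta_j\le1/2$. Then $\|Y_j\|_1\le1$, and the maps (2.4) used so far are bounded by 4 on the set in Lemma 3.2.

Put $\bar\eta=e^{-C_1Ra}$. One gradient call evaluates $G$ within $C\bar\eta$. A difference quotient with step $\bar\eta^{1/2}$ uses two calls and evaluates the second map in (2.4) within $C\bar\eta^{1/2}$. For large $C_1$, Lemma 3.2 therefore applies to all steps executed so far, and
$$\|\tilde r_j-r_j\|\le qe^{-2a}\le e^{-a}.$$

With $Y_j^*=\sum_{i<j}y_i^*s^i$, we have for $j\ge1$
$$-r_j=[s^j]U(Y_j,s),\qquad y_j^*=[s^j]U(Y_j^*,s)+U_y(y_0^*,0)\,y_j^*.$$
Cauchy's estimate on $|s|=1$ gives $\|y_j-y_j^*\|\le\Delta_j/4+Ce^{-a}$. Hence $\Delta_{j+1}\le C2^qe^{-a}\le1/2$, which completes the induction. By Lemma 3.1(2), Step 3 enlarges these errors by a factor at most $e^{Cq}$.

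For a fixed $m=R^l$, the steps of the copies correspond to distinct positive multiples of $m$ below $q$. Each uses at most $8m$ gradient calls, so together they use at most $8q$. There are $\lceil\ln q/\ln R\rceil$ values of $m$ and $q^{d-1}$ directions. □

## 4 A concrete algorithm

Let $h\ge1$. The constants $A,c_1,q_0,C_2$ below are fixed in the proof of Theorem 4.1.

**Algorithm CT\***

(1) Let $\bar p$ be the largest power of 2 with $4\bar p^{\,d}\le h$ and $\bar p\le D$. If $h<4$, let $\bar p=1$. Set
$$q=\max\{q_0,\lceil D/(c_1\bar p)\rceil\},\qquad R=\min\{dq,\lfloor K/C_2\rfloor\}.$$

(2) For $p=1,2,4,\dots,\bar p$, set $a=Apq$ and perform the following stage.

(a) At each $\tau\in Z_p^d$, find $\tilde x$ within $e^{-a}$ of $x^*(\tau)$. For $p=1$, use gradient descent from 0. For $p>1$, start from the previous interpolant, factorize the Hessian there, and take $\lceil4A/c_1\rceil$ simplified Newton steps with this factorization.

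(b) Run CT$(\tau,\tilde x,dq,R,a)$ at each $\tau\in Z_p^d$.

(c) Form the Hermite interpolant of multiplicity $q$ on $Z_p^d$.

(3) Return the last interpolant. □

**Theorem 4.1.** There is a constant $K_0\ge3$ such that, for $D\ge1$, $K_0\le K\le\infty$ and every $n$,
$$N(D,K,0,n)\le CD^{d+1},\qquad N(D,K,h,n)\le CD^d\Big(1+\frac{\ln_+(D^d/h)}{\ln K}\Big)\quad(h\ge1).$$

**Proof.** A gradient step of length $1/\kappa$ contracts the error by the factor $1-\kappa^{-2}$, apart from the evaluation error. So $O(a)$ steps give accuracy $e^{-a}$ when $\eta\le ce^{-a}$. For $h=0$, apply Lemma 3.1 with multiplicity 1 and $p=\lceil CD\rceil$. Each of the $p^d$ values is needed within $e^{-C'D}$ and costs $O(D)$ calls. This proves the first bound.

For $h\ge1$, use Algorithm CT\*. Since $\bar pq\asymp D$, we have $a\le CD$ in every stage. Once the other constants are fixed, we can therefore choose $C_2$ and then $K_0$ so that $\eta\le e^{-C_1Ra}$ and $R\ge2$.

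Suppose that (a) attains its accuracy. By Theorem 3.3 and Lemma 3.1, the interpolant of stage $p$ has error at most
$$Ce^{-cpq}+e^{Cpq-Apq}\le e^{-c_1pq},\tag{4.1}$$
provided that $c_1$ is small and $A,q_0$ are large.

For $p>1$, step (a) thus starts with error at most $e^{-c_1pq/2}$. If $q_0$ is large, each simplified Newton step multiplies the error by at most $Ce^{-c_1pq/2}\le e^{-c_1pq/4}$ and adds $O(\eta)$. So (a) attains its accuracy, and (4.1) holds in all stages by induction. The final error is at most $e^{-D}$.

The algorithm makes one Hessian call if $\bar p=1$, and at most $4\bar p^{\,d}\le h$ otherwise. The number of gradient calls is at most
$$C\sum_pp^dq^d\Big(1+\frac{\ln(dq)}{\ln R}\Big)\le CD^d\Big(1+\frac{\ln q}{\ln K}\Big),$$
because either $R=dq$ or $\ln R\ge c\ln K$. Finally, $\bar p\ge c\min\{h^{1/d},D\}$ gives $\ln q\le C+\ln_+(D^d/h)$. □

## 5 Lower bounds for deterministic algorithms

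We return to the original parameter $t\in T$ and put $r=1+\rho$. For a polynomial $w$, let $\|w\|_\infty$ be its maximum modulus on the complex polydisc $|t|\le2r$. For an integer $q\ge2$ and a function $u=\sum u_\beta(t/r)^\beta$, let
$$Ju=(u_\beta)_{\beta\in\{0,\dots,q-1\}^d}.$$
By Parseval's identity, $\|Ju\|\le\sup_{|t|\le r}|u|$.

**Lemma 5.1.** Let $w$ have degree at most $q$ in each variable, with $\|w\|_\infty=1$. Let $u$ be holomorphic with $|u|\le2^{d+1}$ on $|t|\le r$. Then
$$\|Ju\|\le e^{Cq}\big(\max_T|wu|\big)^{c}.$$

**Proof.** By the two-constants theorem [18], a function of one variable that is bounded by 1 on $|t|\le r$ and by $\epsilon_0$ on $[-1,1]$ is bounded by $\epsilon_0^{c}$ on $|t|\le r/2$. Applying this in each variable gives $|wu|\le C(\max_T|wu|)^c$ on $|t|\le r/2$.

Let $\ln m_w$ be the mean of $\ln|w|$ on the torus $|t_1|=\dots=|t_d|=r/2$. Mahler's inequality [19] bounds the coefficient of $(2t/r)^\beta$ in $w$ by $m_w\prod_i\binom q{\beta_i}$. Hence $1=\|w\|_\infty\le5^{dq}m_w$.

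For $|t|\le r/4$, the value $\ln|u(t)|$ is at most the Poisson integral of $\ln|wu|-\ln|w|$ over this torus. The Poisson kernel is at most $3^d$, and $-\ln|w|\ge0$. Thus
$$|u(t)|\le C\,5^{3^ddq}\big(\max_T|wu|\big)^c.$$
It remains to use $\|Ju\|\le4^{dq}\sup_{|t|\le r/4}|u|$. □

We now construct answers against a given deterministic algorithm with budgets $N$ and $h$. The objective will be
$$f(x,t)=\tfrac12\|(I-\mathbf E(t))x-b\|^2.\tag{5.1}$$
The matrix $\mathbf E$ is block diagonal. It has $L$ blocks of size $n'=2N+2$, labeled $\ell=1,2,4,\dots,2^{L-1}$, and it vanishes on any remaining coordinates. This requires $n\ge Ln'$. The vector $b$ equals $e_0/(2\sqrt L)$ in each block, where $e_0$ is a unit vector, and is zero elsewhere.

Let $\mathcal H$ be the real Hilbert space of series $g=\sum g_\beta(t/(2r))^\beta$ with $g_\beta\in R^{n'}$ and $\|g\|_{\mathcal H}^2=\sum\|g_\beta\|^2$. This is a Hardy space, and
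$$\|wg\|_{\mathcal H}\le\|w\|_\infty\|g\|_{\mathcal H},\qquad\|g(t)\|\le2^d\|g\|_{\mathcal H}\quad(|t|\le r).$$
Fix $\gamma>0$ with $2^d\gamma\le\min\{0.1,\ 1-\kappa^{-1/2}\}$.

**The resisting oracle**

Put $p=\lfloor h^{1/d}\rfloor$. Let $\mathcal P$ be the space of real polynomials of degree at most $p$ in each variable that vanish at the parameters of all Hessian calls made so far. It is nonzero because $(p+1)^d>h$. Define
$$\chi(t)=\max\{|\omega(t)|:\ \omega\in\mathcal P,\ \|\omega\|_\infty=1\}.$$
Each block keeps a matrix function $E$, a closed subspace $\mathcal M\subset\mathcal H$ and a subspace $Y\subset R^{n'}$. Initially $E=0$, $\mathcal M=\mathcal H$ and $Y=\operatorname{span}\{e_0\}$.

A Hessian call is answered from the current function (5.1), and $\mathcal P$ is updated.

At a gradient call $(x,t)$, block $\ell$ adds its component $v$ of $x$ to $Y$. The call is *visible* in this block if $\chi(t)^\ell>\eta$. If it is visible and the functional $g\mapsto g(t)^Tv$ is nonzero on $\mathcal M$, the block makes the following *update*.

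(a) Let $\mathcal M_+$ be the kernel of this functional in $\mathcal M$, and let $g_*\in\mathcal M$ be a unit vector orthogonal to $\mathcal M_+$.

(b) Choose $\omega$ attaining $\chi(t)$ and put $w=\omega^\ell$. Choose a unit vector $e\perp Y$.

(c) Replace $\mathcal M$ by $\mathcal M_+$ and $E$ by $E+\gamma\,w\,e\,g_*^T$. Add $e$ to $Y$.

The call is then answered from the current function (5.1). □

At all times, $\mathcal M$ is defined by finitely many conditions $g(t_j)^Tv_j=0$ with $v_j\in Y$. So $\mathcal M$ is closed under multiplication by real polynomials, and every element of $\mathcal M^\perp$ has its coefficients in $Y$.

In particular, at an update $g_*^Te=0$ and $Ee=0$, and $\mathcal M_+$ contains every element of $\mathcal H$ whose coefficients are parallel to $e$. The function $z=(I-E)^{-1}e_0$ therefore changes to
$$z_+=z+\gamma\,w\,(g_*^Tz)\,e.\tag{5.2}$$
By induction, $z$ has its coefficients in $Y$, so $e^Tz=0$.

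When the algorithm stops, $\dim Y\le2N+1<n'$. A *completion* is either the final function (5.1), or a function obtained from it by adding one more term $\gamma\,\omega^\ell e\,g^T$ in one block $\ell$. Here $\omega\in\mathcal P$ has $\|\omega\|_\infty=1$, the vector $e\perp Y$ is a unit vector, and $g\in\mathcal M$ has norm at most 1 and coefficients in $Y$. Formula (5.2) holds for this addition too.

**Lemma 5.2.** Every completion satisfies Assumptions 1 and 2, and all the answers given are admissible for it.

**Proof.** In each block, $E=\gamma\sum_jw_je_jg_j^T$. The $e_j$ are orthonormal, the $g_j$ are orthogonal with norms at most 1, and $\|w_j\|_\infty=1$. For complex $\xi$ and $|t|\le r$, Bessel's inequality gives
$$\sum_j|g_j(t)^T\xi|^2\le4^d\|\xi\|^2.\tag{5.3}$$
Thus $\|\mathbf E(t)\|\le2^d\gamma$. By the choice of $\gamma$, the Hessian $(I-\mathbf E)^T(I-\mathbf E)$ lies between $\kappa^{-1}I$ and $\kappa I$ on $T$. Since $\|b\|=1/2$, we also have $\|x^*\|\le1$ and $\|F\|\le1.1\,(1.1(1+\rho)+0.5)\le M$.

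Terms added after a Hessian call vanish at its parameter, so the Hessian answers are exact.

Consider a gradient call $(x,t)$ and one block. Let $E$ be the matrix used for the answer, and let $E'$ be the sum of all later terms. The block residual $(I-E(t))v-e_0/(2\sqrt L)$ belongs to the space $Y$ of that moment, so $E'(t)^T$ annihilates it. Hence the true gradient differs from the answer by
$$-(I-E(t)-E'(t))^TE'(t)v.$$
If the call was visible, every later $g_j$ satisfies $g_j(t)^Tv=0$, and the difference vanishes. Otherwise, since $\mathcal P$ only shrinks, every later $w_j$ satisfies $|w_j(t)|\le\eta$. By (5.3), the difference then has norm at most $1.1\cdot2^d\gamma\eta\|v\|\le\eta\|v\|$. Over all blocks, the error is at most $\eta\|x\|$. □

To measure the remaining uncertainty in a block, define
$$\Lambda:\mathcal M\to R^{q^d},\quad\Lambda g=J(g^Tz),\qquad S=\Lambda\Lambda^*,\qquad\Pi=\ln\det(I+S/\mu),$$
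where $\mu=e^{-3dq}$. Since $\|z(t)\|\le2$ for $|t|\le r$, we have $\|\Lambda\|\le2^{d+1}$.

**Lemma 5.3.** An update in block $\ell$ at parameter $t$ decreases $\Pi$ by at most
$$C+\min\{3dq,\ 2\ell\ln(1/\chi(t))\}.$$

**Proof.** A subscript $+$ marks quantities after the update. Let $\mathcal H_e$ consist of the elements of $\mathcal H$ with coefficients parallel to $e$, and let $\mathcal M_0=\{g\in\mathcal M_+:e^Tg=0\}$. We have the orthogonal decompositions
$$\mathcal M_+=\mathcal M_0\oplus\mathcal H_e,\qquad\mathcal M=\mathcal M_0\oplus\mathcal H_e\oplus\operatorname{span}\{g_*\}.$$
The map $\Lambda$ vanishes on $\mathcal H_e$, and by (5.2) it agrees with $\Lambda_+$ on $\mathcal M_0$. With $\varphi=\Lambda g_*$, it follows that $S\preceq S_++\varphi\varphi^T$. The matrix determinant lemma gives
$$\Pi-\Pi_+\le\ln(1+X),\qquad X=\varphi^T(\mu I+S_+)^{-1}\varphi.$$
First, $X\le\|\varphi\|^2/\mu\le4^{d+1}e^{3dq}$.

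For a second bound, put $w_0=w(t)$, so that $|w_0|=\chi(t)^\ell>0$, and let
$$\tilde g=w_0^{-1}\big(\gamma^{-1}e-(w-w_0)g_*\big).$$
The function $(w-w_0)g_*$ belongs to $\mathcal M$ and vanishes at $t$. Hence $\tilde g\in\mathcal M_+$. By (5.2),
$$\tilde g^Tz_+=w_0^{-1}\big(w-(w-w_0)\big)\,g_*^Tz=g_*^Tz,$$
so $\varphi=\Lambda_+\tilde g$. Since $\Lambda_+^*(\mu I+\Lambda_+\Lambda_+^*)^{-1}\Lambda_+\preceq I$, we obtain
$$X\le\|\tilde g\|_{\mathcal H}^2\le(\gamma^{-2}+4)\,\chi(t)^{-2\ell}.$$
The two bounds on $X$ prove the lemma. □

**Theorem 5.4.** There is a constant $D_0$ such that the following hold for $D\ge D_0$ and $3\le K\le\infty$.

(1) $N(D,K,h,n)\ge cD^d$ for all $h$ and $n$.

(2) $N(D,K,0,n)\ge\min\{cD^{d+1},\ n/2-1\}$ for all $n$.

(3) $N(D,K,h,n)\ge cD^d\big(1+\ln_+(D^d/h)/\ln K\big)$ for $h\ge1$ and $n\ge D^{d+1}$.

**Proof.** Let an algorithm with budgets $N$ and $h$ succeed. Take $q=\lfloor c_0D\rfloor$, where $c_0$ is a sufficiently small constant.

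For (1), answer as for $f=\frac12\|x\|^2$. If $N<q^d$, some real polynomial $w$ of degree less than $q$ in each variable, with $\|w\|_\infty=1$, vanishes at the parameters of all gradient calls. For a unit vector $e$, both functions $\frac12\|x\pm w(t)e\|^2$ satisfy the assumptions and produce the same answers. Therefore $\max_T|w|\le\varepsilon$. Lemma 5.1 with $u=1$ gives $1\le e^{Cq-cD}$, which is false for small $c_0$.

For (2) and (3), use the resisting oracle. Suppose for the moment that $n\ge L(2N+2)$, $L\le q$ and $p\,2^{L-1}\le q$. Fix a block $\ell$. Initially $S=\operatorname{diag}(4^{-(\beta_1+\dots+\beta_d)})\succeq4^{-dq}I$, so $\Pi\ge q^{d+1}$.

At the end, take any $g\in\mathcal M$ of norm at most 1. Projecting its coefficients onto $Y$ keeps it in $\mathcal M$, does not increase its norm and leaves $g^Tz$ unchanged. So we may use it in a completion. By Lemma 5.2, the output must be within $\varepsilon$ of the minimizers of both this completion and the final function. By (5.2),
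$$\max_T|\omega^\ell g^Tz|\le4\sqrt L\,\varepsilon/\gamma.$$
Apply Lemma 5.1 with $w=\omega^\ell$ and $u=g^Tz$. For small $c_0$ and large $D$, it gives $\|\Lambda g\|^2\le\mu$. Thus finally $S\preceq\mu I$ and $\Pi\le q^d\ln2$.

Let $\sigma_k=\ln(1/\chi(t_k))$, evaluated at the time of the $k$-th gradient call. That call is visible in block $\ell$ exactly when $\ell\sigma_k<KD$. Only updates change $\Pi$, so Lemma 5.3 gives, for every block,
$$\sum_{k:\ \ell\sigma_k<KD}\big(C+\min\{3dq,\ 2\ell\sigma_k\}\big)\ \ge\ \tfrac12q^{d+1}.\tag{5.4}$$

If $h=0$, then $p=0$ and all $\sigma_k=0$. Take $L=1$. Either $n<2N+2$, or (5.4) gives $N\ge cq^{d+1}$. This proves (2).

For (3), part (1) allows us to assume that $K<\infty$ and $p\le q$. Take $L=1+\lfloor\log_2(q/p)\rfloor$. We claim that
$$N\ge cD^dL/\ln K.\tag{5.5}$$
This is clear if $N\ge D^dL$. Otherwise $L(2N+2)\le D^{d+1}\le n$ for large $D$, and (5.4) holds in all $L$ blocks with the same numbers $\sigma_k$.

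Add these $L$ inequalities, and consider the contribution of one call $k$. The constant terms give at most $CL\le Cq$. The blocks with $\ell\sigma_k\le q$ give at most $4q$, because the labels $\ell$ are powers of 2. At most $1+\log_2(KD/q)\le C\ln K$ blocks satisfy $q<\ell\sigma_k<KD$, and each gives at most $3dq$. Hence
$$N\cdot Cq\ln K\ge\tfrac12Lq^{d+1},$$
which proves (5.5). Since $L\ge d^{-1}\ln(D^d/h)-C$, part (3) follows from (5.5) and part (1). □

**Remark.** Inequality (5.4) explains the logarithm in (1.2). In block $\ell$, a call achieves little if $\ell\sigma_k$ is much smaller than $D$, and it is lost in the evaluation error if $\ell\sigma_k\ge KD$. One parameter value is therefore well placed for only $O(\ln K)$ blocks.

## 6 Comparison of efficiencies

**Theorem 6.1.** In the model of Definition 2.1, let $D\ge D_0$ and $K_0\le K\le\infty$. Then the relations (1.2) hold for $n\ge D^{d+1}$. Furthermore, for every $n\ge1$,
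$$N(D,\infty,0,n)\asymp D^d+\min\{n,D^{d+1}\}.\tag{6.1}$$

**Proof.** The first statement combines Theorems 4.1 and 5.4. The lower bound in (6.1) follows from Theorem 5.4(1) and (2).

For the upper bound, run Algorithm CT\* with $h=1$, and replace its Hessian call by a symmetrized difference Hessian. With exact gradients, $n+1$ calls give this matrix to any prescribed accuracy. The total is $O(n+D^d)$. Theorem 4.1 also gives $O(D^{d+1})$, and we take the smaller bound. □

Following ref. [1], we finally assign costs to the two kinds of steps. Let a gradient call with its triangular solves cost 1, and let a Hessian call with its factorization cost $P\ge1$. The interpolation arithmetic is not charged. Put
$$W=\min_{h\ge0}\{N(D,K,h,n)+Ph\}.$$

**Corollary 6.2.** Let $D\ge D_0$, $K\ge K_0$ and $P'=\min\{P,D^d\}$. For $n\ge D^{d+1}$,
$$W\asymp\min\Big\{D^{d+1},\ P+D^d\Big(1+\frac{\ln P'}{\ln K}\Big)\Big\},\tag{6.2}$$
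and the upper bound holds for every $n$.

Let $W^{\rm N}$ be the worst-case cost of any successful deterministic algorithm that, like Newton's method, accompanies each gradient call by a Hessian call. If $D^d\ge P$, then for every $n$,
$$\frac{W^{\rm N}}{W}\ge\frac{cP}{1+\ln P/\ln K}.\tag{6.3}$$

**Proof.** For the upper bound in (6.2), take $h=0$ or $h=\lceil D^d/P'\rceil$ in Theorem 4.1.

For the lower bound, the case $h=0$ is covered by (1.2). If $h\ge1$, then $Ph\ge P$. In addition, either $\ln(D^d/h)\ge\frac12\ln P'$, and (1.2) gives the remaining term, or $Ph\ge D^d\sqrt{P'}$, which dominates that term.

Finally, Theorem 5.4(1) gives $W^{\rm N}\ge cPD^d$, and (6.3) follows. □

When $P$ is of order $n$, the ratio (6.3) is at least of order $n/\ln n$ for fixed $K$, and at least of order $n$ for exact evaluations. It is the counterpart, for problem (1.1), of the ratio $\ln n/\ln2$ obtained in ref. [1] for a single minimization.

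## 7 Conclusion

Under Assumptions 1 and 2, we have determined the order of the deterministic trade-off between gradient calls, Hessian calls and evaluation accuracy for problem (1.1), when $\varepsilon$ is small, $K\ge K_0$ and $n\ge D^{d+1}$. The first factorization lowers the number of gradient calls from order $D^{d+1}$ to order $D^d(1+\ln D/\ln K)$. No deterministic recycling of gradients can replace it, and further factorizations can remove only the logarithmic factor. All the lower bounds already hold for objectives that are quadratic in $x$.

Three matters are left open. The lower bounds do not cover randomized algorithms, such as that of ref. [5]. For $n<D^{d+1}$ and finite $K$, we have not determined the full trade-off. The dependence of the constants on $d,\kappa,\rho,M$ has not been optimized, so the results do not predict performance at machine precision.
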